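# Networked Control with Multiple Hybrid Automatic Repeat Request Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In models of control with hybrid automatic repeat request (HARQ), the sensor can retransmit only its latest failed packet. We ask how many failed packets it should keep. We consider an unstable Gauss–Markov process and a fading erasure channel with ideal feedback, fading known at the sensor, and a bounded number of attempts per packet. The controller is the certainty-equivalent one that propagates the newest delivered estimate. With $K$ buffers, the loop is stabilizable exactly when $\rho(A)^2r_K<1$, where $r_K$ depends only on the channel.

For finite irreducible Markov fading with positive self-transition probabilities, and arbitrary positive history-dependent error rates, we express $r_\infty$ as the maximum of a Perron root over a polyhedron. We prove that $r_K$ converges to it exponentially fast, with no nondegeneracy hypothesis. If the failure probability is strictly log-concave in the accumulated channel quality, the limit is attained exactly when there are at least as many buffers as fading states.

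For independent fading and one retransmission, with error rates determined by the current slot, one buffer attains the limit when the two error rates have a constant ratio. Otherwise no finite number does. In the case of a unique quadratic maximum, the gap is of order $K^{-2}$, with an explicit constant.

## I. Introduction

When a feedback loop is closed over a wireless link, an unstable process drifts during every run of lost packets. The probability of long runs therefore decides whether the loop can be stabilized. An HARQ protocol reduces this probability because the receiver stores a failed packet and combines it with later copies. Soleymani, Baras, and Gündüz [1] formulated the resulting choice, under fading, between sending a new state estimate and repeating an old one more reliably.

In that formulation, sending a new packet destroys the stored one. This looks harmless, since a newer estimate supersedes an older one. Under fading, however, a failed attempt is also an investment. It can be made in a slot where a retransmission would bring little, and redeemed in a slot where it brings much. A second buffer lets the sensor hold two such investments, at the risk that the packet eventually delivered is stale. We determine what these extra buffers are worth for stabilization, and how many are needed.

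### A. Related Work

For Markov fading without HARQ, Liu et al. [2] proved that remote estimation is stable exactly when $\rho(A)^2\rho(\Pi\operatorname{diag}\phi)<1$, where $\Pi$ is the transition matrix and $\phi$ lists the loss probabilities. Huang et al. [3] gave a sufficient condition of the same form for HARQ with unlimited retransmissions. Related scheduling problems appear in [4], [5]. The work [1] treats a finite horizon, a bounded number of attempts, and signal-dependent decisions. None of these models lets the sensor return to an earlier failed packet. Cellular systems do run parallel HARQ processes, but their usual purpose is to cover the feedback delay [6], which is absent here.

Buffer tradeoffs are well known for additive average costs. An inverse-square law was found by Berry and Gallager [7]. Exponential convergence under a polyhedral condition, and the use of queue lengths as prices, appear in [8], [9]. Bounded losses in online packing and matching are known when the arrival law is suitably nondegenerate [10], [11]. We borrow the idea of pricing from this literature. Our cost is multiplicative, as in risk-sensitive control [12], and is governed by rare fading paths. We also use Kingman's convexity theorem [13] and the Collatz–Wielandt comparison for monotone homogeneous maps [14]. The inverse-square calculation is a version of the passage-time calculation near a tangent bifurcation [15].

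### B. Contributions and Outline

For the certainty-equivalent decoder and the two fading models specified in Section II, we obtain the following results.

1. We give a necessary and sufficient stabilizability condition for every number of buffers. It covers the critical case and signal-dependent encoders.
2. For the Markov model, we find the limiting threshold and show that a price rule approaches it exponentially fast. This is the principal result. The nondegeneracy that is assumed in additive problems holds automatically for the fading paths that govern stability.
3. We show that the buffers are needed. Depending on the channel, the required number equals the number of fading states, grows logarithmically in the inverse stability margin, or grows as its square root.

Section II describes the model, Section III states the theorems, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

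### C. Notation

We write $\rho(\cdot)$ for the spectral radius, $\mathsf P$ for probability, and $\mathsf E$ for expectation. A *word* $s$ is a finite sequence of fading states, and $|s|$ is its length. The empty word is $\varnothing$, and $h\theta$ is the word $h$ followed by the letter $\theta$. For a function $c$ of the fading state, $c(s)$ denotes the sum of $c$ over the letters of $s$. The symbols $b,b_0,b_1,\dots$ denote positive constants.

## II. Problem Statement

The process and the sensor obey

$$x_{k+1}=Ax_k+Ba_k+w_k,\qquad y_k=Cx_k+v_k. \tag{1}$$

The vectors $x_0,w_k,v_k$, collectively called the plant noise, are independent, zero-mean, and Gaussian. The noises $w_k$ and $v_k$ have covariances $W\succ0$ and $V\succ0$. We assume that $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $\rho(A)>1$. The encoder computes the Kalman estimate $\check x_k$.

The fading process $\theta_k$ is stationary and independent of the plant noise. At time $k$, the encoder observes $\theta_k$ and then either transmits a new packet containing $\check x_k$ or retransmits any stored failed packet. A packet can be attempted at most $m$ times, where $2\le m<\infty$, and can be discarded at any time. At most $K\in\{1,2,\dots,\infty\}$ packets can be held, including the one being sent. The protocol of [1] is the case $K=1$, $m=\omega_{\max}+1$.

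The *history* of a packet is the word of fading states at its previous attempts. An attempt with history $h$ in state $\theta$ fails with probability $\lambda(h,\theta)\in(0,1]$, according to an independent random draw. A successful packet arrives one step later, and acknowledgments are ideal. The probability that a packet fails throughout a word is

$$F(\theta_1\cdots\theta_i)=\prod_{t=1}^{i}\lambda(\theta_1\cdots\theta_{t-1},\theta_t),\qquad i\le m, \tag{2}$$

and we put $f=\log F$. We consider two fading models.

**Model M.** The fading is an irreducible Markov chain on a finite set $\Theta$. Its transition matrix $\Pi$ has a positive diagonal. The function $\lambda$ is arbitrary.

**Model I.** Here $m=2$, and the states $\theta_k=(X_k,Y_k)$ are independent copies of a pair $(X,Y)$ with $\underline\lambda\le Y\le X\le1$ for a constant $\underline\lambda>0$. At time $k$, a transmission fails with probability $X_k$ and a retransmission with probability $Y_k$. These are the rates $\lambda_k(0)$ and $\lambda_k(1)$ of [1]. If $(X,Y)$ takes finitely many values, this is a case of Model M.

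The decoder is the time-invariant form of the one in [1]. If the newest estimate received by time $k$ is $\check x_{k-\Delta_k}$, then

$$\hat x_k=A^{\Delta_k}\check x_{k-\Delta_k}+\sum_{i=1}^{\Delta_k}A^{i-1}Ba_{k-i},\qquad a_k=-L\hat x_k. \tag{3}$$

Here $L$ is any fixed gain with $\rho(A-BL)<1$, such as the regulator gain. Before the first delivery, the decoder propagates $\hat x_0=0$, and we set $\Delta_k=k+1$. As in [1], the decoder draws no inference from the encoder's choice of action.

An encoding policy may depend causally on the measurements, the fading, the acknowledgments, and private randomness. Given $Q,R\succ0$, the loop is *stabilizable with $K$ buffers* if some encoding policy achieves

$$\limsup_{N\to\infty}\frac1{N+1}\sum_{k=0}^N\mathsf E\big[x_k^TQx_k+a_k^TRa_k\big]<\infty. \tag{4}$$

## III. Main Results

We begin with some definitions. A *schedule* starts with empty buffers and, as long as all attempts fail, makes its decisions at time $t$ from $\theta_0,\dots,\theta_t$. Let $h_t$ be the history of the packet it sends at time $t$. The least probability of $j$ consecutive failures with $K$ buffers, and its decay rate, are

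$$\Gamma_j=\min_{\text{schedules}}\mathsf E\prod_{t=0}^{j-1}\lambda(h_t,\theta_t),\qquad r_K=\lim_{j\to\infty}\Gamma_j^{1/j}. \tag{5}$$

Lemma 1 shows that the limit exists and that $r_K$ decreases to $r_\infty$. For Model M, define

$$\mathcal C=\big\{c\in\mathbb R^\Theta:\ c(s)\le f(s)\text{ whenever }1\le|s|\le m\big\},\qquad g(c)=\log\rho\big(\Pi\operatorname{diag}(e^{c})\big). \tag{6}$$

For Model I, define

$$Z=\tfrac12\log(X/Y),\qquad \psi(p)=\log\mathsf E\big[\sqrt{XY}\,e^{-|Z-p|}\big]. \tag{7}$$

**Theorem 1.** *In Model M or Model I, with the decoder (3), the loop is stabilizable with $K$ buffers if and only if*

$$\rho(A)^2\,r_K<1.$$

*When this holds, there is a stabilizing policy whose decisions do not depend on the measurements.*

**Theorem 2.** *In Model M,*

$$r_\infty=\max_{c\in\mathcal C}\ \rho\big(\Pi\operatorname{diag}(e^c)\big), \tag{8}$$

*and every maximizer is a vertex of $\mathcal C$. The value $r_\infty$ is unchanged if schedules know the entire fading path in advance. Moreover, there are constants $b_1,b_2$, depending only on the channel, such that*

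$$0\le\log(r_K/r_\infty)\le b_1e^{-b_2K}\qquad\text{for all }K\ge1. \tag{9}$$

The next theorem concerns receivers that accumulate a channel quality, such as signal-to-noise ratio or mutual information. Its convexity assumption says that an attempt is more reliable when more has already been accumulated.

**Theorem 3.** *In Model M, suppose that $\Theta\subset(0,\infty)$ and $F(\theta_1\cdots\theta_i)=e^{-\chi(\theta_1+\dots+\theta_i)}$, where $\chi$ is increasing and strictly convex with $\chi(0)=0$. Then*

$$r_\infty=\rho\big(\Pi\operatorname{diag}(e^{-\chi(m\theta)/m})_{\theta\in\Theta}\big),$$

*and $r_K=r_\infty$ if and only if $K\ge|\Theta|$.*

**Theorem 4.** *In Model I, $\log r_\infty=\max_p\psi(p)$, and the following statements hold.*

*(a) If $Y/X$ is almost surely constant, then $r_1=r_\infty$.*

*(b) Otherwise, there are constants $b_3,b_4$ such that $\log(r_K/r_\infty)\ge b_3e^{-b_4K}$ for every finite $K$.*

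*(c) If $\psi$ has a unique maximizer $p^\star$, and $\psi(p^\star+u)=\psi(p^\star)-\kappa u^2/2+o(u^2)$ with $\kappa>0$, then*

$$\log(r_K/r_\infty)\sim\frac{\pi^2}{2\kappa K^2}\qquad\text{as }K\to\infty. \tag{10}$$

*Remark 1.* A point $c\in\mathcal C$ describes a channel without HARQ, with loss probabilities $e^{c(\theta)}$, that is at least as reliable as the HARQ channel on every word. In view of [2], formula (8) says that unlimited buffers make HARQ exactly as good for stabilization as the worst such channel.

*Remark 2.* Fix the channel, and let $\mu=-\log(\rho(A)^2r_\infty)>0$ be the stability margin. By Theorem 1, $K$ buffers suffice exactly when $\log(r_K/r_\infty)<\mu$. As $\mu\to0$, the least such $K$ is $O(\log(1/\mu))$ in Model M. This order is exact in Model I whenever $(X,Y)$ takes finitely many values and $Y/X$ is not constant. In case (c), the least $K$ is asymptotic to $\pi/\sqrt{2\kappa\mu}$.

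*Remark 3.* The schedule behind (9) gives each history a price, which falls as more packets with that history are stored. It sends the packet that minimizes the index (12). The matrix $\Pi$ enters this rule only through two small tuning constants.

## IV. Numerical Results

All three examples belong to Model I and use the operator $T$ in (14).

First, take the error rates $(X,Y)=(0.5,0.05)$ from the example in [1], and add outages $(X,Y)=(1,1)$ with probability $0.1$. Theorem 4 gives $r_\infty=0.55/\sqrt{10}$. For the finite values of $K$ below, an eigenvector $U$ of $T$ with ratios $z_q=U(q+1)/U(q)$ is found from

$$r_K=0.55z_0,\qquad r_K=0.1z_q+0.045/z_{q-1}\quad(1\le q\le K),\qquad z_K=1.$$

The rounded solutions are as follows.

| $K$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $r_K$ | 0.2151 | 0.1857 | 0.1773 | 0.1748 | 0.1739 |
| Critical $\rho(A)$ | 2.156 | 2.320 | 2.375 | 2.392 | 2.398 |

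With the decoder (3), a process with $\rho(A)=2.25$ thus has infinite average cost under every one-buffer encoder, and finite cost with two buffers.

Second, the gain from one extra buffer has no universal bound. Let $X=1$, and let $Y=\epsilon$ with probability $\epsilon\in(0,1)$ and $Y=\epsilon^3$ otherwise. For $K=1$, the vector $U=(1,\epsilon)$ satisfies $TU\ge\epsilon U$. For $K=2$, the vector $U=(1,\epsilon^{3/2},\epsilon^2)$ satisfies $TU\le2\epsilon^{3/2}U$. Hence $r_1\ge\epsilon$ and $r_2\le2\epsilon^{3/2}$. The second buffer multiplies the critical spectral radius by at least $(4\epsilon)^{-1/4}$.

Third, let $\sqrt{XY}=0.1$ and let $Z$ be uniform on $[0,2]$. Then $e^{\psi(1+u)}=0.1(1-e^{-1}\cosh u)$ for $|u|\le1$. Theorem 4(c) applies with $\kappa=1/(e-1)$, and gives $\log(r_K/r_\infty)\sim\pi^2(e-1)/(2K^2)$.

## V. Conclusions

Under fading, keeping only the latest failed packet can cost stability, even with instantaneous feedback. For finite Markov fading with self-transitions, the best threshold is a finite maximum of Perron roots, and logarithmically many buffers approach it. Continuous fading can require polynomially many. The converse results concern the decoder (3), and do not cover decoders that infer the state from the encoder's choices. The effect of extra buffers on the value of the cost inside the stability region remains to be determined.

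## The Appendix

The first two lemmas connect the failure probabilities (5) with the age $\Delta_k$. The minimization in (5) is a finite-horizon dynamic program with finitely many actions. Thus one schedule is optimal for every value of $\theta_0$, and randomization does not help. Let $\Gamma_j(\theta)$ be the optimal value given $\theta_0=\theta$. Let $b_0$ be the smallest stationary probability in Model M, and let $b_0=1$ in Model I.

**Lemma 1.** *The limit in (5) exists and equals $\inf_j(\Gamma_j/b_0)^{1/j}$. Moreover, $r_K$ is nonincreasing in $K$ and tends to $r_\infty$.*

*Proof.* In both models,

$$\mathsf E[\Gamma_j(\theta_t)\mid\theta_0,\dots,\theta_{t-1}]\le\Gamma_j/b_0. \tag{11}$$

Emptying the buffers at time $i$ and restarting gives $\Gamma_{i+j}\le\Gamma_i\Gamma_j/b_0$. So $\Gamma_j/b_0$ is submultiplicative, and Fekete's lemma gives the first claim. For fixed $j$, the value $\Gamma_j$ is nonincreasing in $K$ and constant for $j\le K\le\infty$. Exchanging the infima over $j$ and $K$ gives the second claim. ∎

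**Lemma 2.** *For every encoding policy and $1\le j\le k$, we have $\mathsf P(\Delta_k>j\mid\text{plant noise})\ge\Gamma_j$.*

*Proof.* The event $\Delta_k>j$ says that no packet generated in the window $k-j,\dots,k-1$ is delivered in that window. Condition on the plant noise, the encoder's private randomness, the channel's past before the window, and $\theta_{k-j}$. Within the window, the encoder's decisions then depend only on the fading and the acknowledgments.

We imitate this encoder, starting from empty buffers. Actions on packets generated in the window are copied. When the encoder retransmits an older packet, the imitator simulates the outcome privately, sends a dummy new packet, and discards it. A buffer is free for this purpose, because the older packet occupies one in the original system.

If all attempts of the imitator fail, the simulated encoder delivers no packet from the window. The conditional probability of $\Delta_k>j$ is therefore at least $\Gamma_j(\theta_{k-j})$. The state $\theta_{k-j}$ has the stationary law and is independent of the plant noise, so averaging proves the claim. ∎

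The next two lemmas concern Model M. Kingman's theorem [13] states that the spectral radius of a nonnegative matrix is log-convex in a parameter if each entry is log-convex or identically zero. Hence $g$ is convex. The Perron root of an irreducible matrix is simple. Therefore $g(c)$ and the positive right Perron vector $\xi_c$ of $\Pi\operatorname{diag}(e^c)$, normalized to have sum one, are real analytic in $c$.

Let $\beta=\max(-\log\lambda)$. Points of $\mathcal C$ are nonpositive, and $f\ge-m\beta$. Raising every coordinate below $-m\beta$ to that level thus preserves membership in $\mathcal C$ and does not decrease $g$. Consequently $g$ attains a maximum $g^\star$ on $\mathcal C$. Call a word $s$ *tight* at $c$ if $c(s)=f(s)$.

**Lemma 3.** *Let $c^\star$ maximize $g$ on $\mathcal C$. If $\nu\ne0$ and $\nu(s)\le0$ for all words tight at $c^\star$, then $\nabla g(c^\star)\cdot\nu<0$. In particular, $c^\star$ is a vertex.*

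*Proof.* We have $c^\star+t\nu\in\mathcal C$ for small $t\ge0$. Suppose that $\nabla g(c^\star)\cdot\nu\ge0$. Convexity and maximality then make $g$ constant on this segment. By analyticity, $g$ is constant on the whole line. But $g(c)\ge c(\theta)+\log\Pi(\theta,\theta)$ for every $\theta$, so $g$ is unbounded on every line. This contradiction proves the first claim.

If $c^\star$ were not a vertex, some $\nu\neq0$ would vanish on all tight words. The first claim would then apply to both $\nu$ and $-\nu$, which is impossible. ∎

We now introduce prices. Let $\mathcal H$ be the set of words of lengths $1,\dots,m-1$. For $h\in\mathcal H$, put

$$D_h=(m-|h|)(\beta+1),\qquad \mathcal Z_h=\{f(h)-c(h):c\text{ is a vertex of }\mathcal C\}.$$

The set $\mathcal Z_h$ is finite and nonempty. A *price vector* is a point $p\in\prod_{h\in\mathcal H}[0,D_h]$. Given $p$, write $d_h=\operatorname{dist}(p_h,\mathcal Z_h)$. For words of length $0$ or $m$, set $p_h=d_h=0$. All the $d_h$ are bounded by a constant $\bar d$ independent of $p$. For $\eta\in(0,1]$, define

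$$I_p(h,\theta)=\log\lambda(h,\theta)+p_h-p_{h\theta}+\eta(d_h+d_{h\theta}),\qquad c_p(\theta)=\min_{h\in\mathcal H\cup\{\varnothing\}}I_p(h,\theta). \tag{12}$$

The surcharge $\eta(d_h+d_{h\theta})$ will pay for price movements. The following lemma shows that it does not raise the growth rate above $g^\star$.

**Lemma 4.** *For all sufficiently small $\eta>0$, every price vector satisfies $g(c_p)\le g^\star$.*

*Proof.* Fix a word $s$ with $|s|\le m$. Let $d^{(s)}$ be the maximum of $d_h$ over the prefixes $h$ of $s$, including $s$ itself. For prefixes $h,h'$ with $|h|\le|h'|$, summing the inequalities $c_p\le I_p$ along $s$ gives

$$c_p(h')-c_p(h)\le f(h')-f(h)+p_h-p_{h'}+2m\eta\,d^{(s)}. \tag{13}$$

Suppose the lemma is false. Then there is a sequence of pairs $(\eta,p)$ with $\eta\to0$ and $g(c_p)>g^\star$. The vectors $c_p$ are bounded, so we may assume $c_p\to c^\star$. Taking $(h,h')=(\varnothing,s)$ in (13) shows that $c^\star\in\mathcal C$. Thus $c^\star$ is a maximizer, and hence a vertex. Put $\tau=\|c_p-c^\star\|_\infty$, which is positive.

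Let $s$ be tight at $c^\star$, and let $h\in\mathcal H$ be a prefix of $s$. Put $z=f(h)-c^\star(h)\in\mathcal Z_h$. Applying (13) to $(\varnothing,h)$ gives

$$p_h\le z+m\tau+2m\eta\,d^{(s)}.$$

Applying it to $(h,s)$, and using $p_s\ge0$ and $c^\star(s)=f(s)$, gives

$$p_h\ge z-m\tau-2m\eta\,d^{(s)}.$$

It follows that $d^{(s)}\le m\tau+2m\eta\,d^{(s)}$. Hence $d^{(s)}\le2m\tau$ once $\eta\le1/(4m)$. Another application of (13) to $(\varnothing,s)$ now yields

$$(c_p-c^\star)(s)\le4m^2\eta\tau.$$

Let $\nu$ be a limit point of $(c_p-c^\star)/\tau$. Then $\nu\ne0$, and $\nu(s)\le0$ for every tight word. On the other hand, $g(c_p)>g(c^\star)$ implies $\nabla g(c^\star)\cdot\nu\ge0$. This contradicts Lemma 3. ∎

The last lemma concerns Model I. In (5), all stored packets are then interchangeable, so only their number $q\in\{0,\dots,K\}$ matters. An additional stored packet never hurts, since it can be discarded. Therefore $\Gamma_j=(T^j\mathbf 1)(0)$, where

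$$(TU)(q)=\mathsf E\min\big\{X\,U(\min\{q+1,K\}),\ Y\,U(q-1)\big\}, \tag{14}$$

with the second entry omitted at $q=0$. Let $\bar z=\operatorname{ess\,sup}Z$, and define

$$G(p,p')=\log\mathsf E\min\{Xe^{-p'},Ye^{p}\}=\frac{p-p'}2+\psi\Big(\frac{p+p'}2\Big). \tag{15}$$

The second equality follows by writing $X=\sqrt{XY}e^{Z}$ and $Y=\sqrt{XY}e^{-Z}$.

**Lemma 5.** *Let $K$ be finite, let $p_0,\dots,p_{K+1}$ be real, and put $G_q=G(p_q,p_{q+1})$ for $0\le q\le K$.*

*(i) If $p_{K+1}\ge0$, then $\log r_K\ge\min_qG_q$.*

*(ii) If $p_{K+1}\le0$ and $p_0+p_1\ge2\bar z$, then $\log r_K\le\max_qG_q$.*

*Proof.* The map $T$ is monotone and positively homogeneous. For a positive vector $U$, iteration shows that $TU\ge rU$ implies $r_K\ge r$, and that $TU\le rU$ implies $r_K\le r$.

Take $U(q)=e^{-(p_1+\dots+p_q)}$. Then $\log((TU)(q)/U(q))$ equals $G_q$ with $p_0$ replaced by $\infty$ and $p_{K+1}$ replaced by $0$. The function $G$ is nondecreasing in its first argument and nonincreasing in its second. Also, $G(\infty,p_1)=G(p_0,p_1)$ when $p_0+p_1\ge2\bar z$. Both claims follow. ∎

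We can now prove the theorems.

### Proof of Theorem 1

Write $\rho=\rho(A)$ and $\hat e_k=x_k-\hat x_k$. By (1) and (3), $\hat e_k=e_k(\Delta_k)$, where

$$e_k(j)=A^j(x_{k-j}-\check x_{k-j})+\sum_{i=1}^jA^{i-1}w_{k-i}\quad(j\le k),\qquad e_k(k+1)=A^kx_0+\sum_{i=1}^kA^{i-1}w_{k-i}.$$

The Kalman error does not depend on the control inputs. Hence these vectors are zero-mean Gaussian functions of the plant noise alone.

*Sufficiency.* By Lemma 1, we can choose $J$ such that $\alpha=\Gamma_J/b_0<\rho^{-2J}$. Divide time into frames of length $J$. In each frame, empty the buffers, follow the optimal schedule until the first success, and send new packets afterwards.

By (11), a frame has no success with conditional probability at most $\alpha$. Thus $\mathsf P(\Delta_k>j)\le\alpha^{j/J-2}$. Choose $\bar\rho>\rho$ with $\bar\rho^{2J}\alpha<1$. The Kalman covariances are bounded, so $\mathsf E\|e_k(j)\|^2\le b\bar\rho^{2j}$ uniformly in $k$. Since $\Delta_k$ is independent of the plant noise, $\sup_k\mathsf E\|\hat e_k\|^2<\infty$. Now (4) follows from

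$$x_{k+1}=(A-BL)x_k+BL\hat e_k+w_k,\qquad a_k=-Lx_k+L\hat e_k.$$

*Necessity.* Let $\nu$ be a possibly complex unit eigenvector of $A$ whose eigenvalue has modulus $\rho$. Since $A-BL$ is stable, $L\nu\ne0$. Therefore $\|LA^i\|\ge\|L\nu\|\rho^i$ for all $i$.

For $k\ge1$, the vector $Le_k(i)$ has the independent summand $LA^{i'-1}w_{k-i'}$, where $i'=\min\{i,k\}$. As $W\succ0$, some unit linear functional of $Le_k(i)$ has standard deviation at least $b\rho^i$, with $b$ independent of $i$ and $k$. Consequently,

$$\mathsf P(\|Le_k(i)\|\le t)\le t/(b\rho^i).$$

Put $b'=b(\rho-1)/2$. By a union bound, the event

$$\mathcal G_j=\{\|Le_k(i)\|\ge b'\rho^j\text{ for all }j<i\le k+1\}$$

has probability at least $1/2$. A sum of distinct powers of $\rho^2$ is at most its largest term divided by $1-\rho^{-2}$. Hence

$$\|L\hat e_k\|^2\ge b'^2(1-\rho^{-2})\sum_{j=1}^k\rho^{2j}\,\mathbf 1_{\mathcal G_j}\mathbf 1_{\Delta_k>j}.$$

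The event $\mathcal G_j$ depends only on the plant noise. Lemmas 1 and 2 therefore give

$$\mathsf E\|L\hat e_k\|^2\ge\tfrac12b_0b'^2(1-\rho^{-2})\sum_{j=1}^k(\rho^2r_K)^j.$$

If $\rho^2r_K\ge1$, this tends to infinity. Since $L\hat e_k=Lx_k+a_k$ and $Q,R\succ0$, the expected stage cost also tends to infinity, and (4) fails. ∎

### Proof of Theorem 2

The vertex claim is part of Lemma 3. We first prove the lower bound in (8), then construct a schedule, and finally bound its failure probability.

*Step 1: the lower bound.* Every slot belongs to exactly one packet. If $s_1,s_2,\dots$ are the final histories of the packets after $j$ failed attempts, then for every $c\in\mathcal C$,

$$\prod_{t<j}\lambda(h_t,\theta_t)=\prod_iF(s_i)\ge\prod_{t<j}e^{c(\theta_t)}. \tag{16}$$

The expectation of the right side is $\varpi^T(\Pi\operatorname{diag}(e^c))^j\mathbf 1$, where $\varpi$ is the stationary law. Thus $\log r_\infty\ge g^\star$. Inequality (16) holds on every path, so this bound also applies to schedules that know the future fading.

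*Step 2: the schedule.* Fix $\eta$ as in Lemma 4, with $\eta\bar d<1$. Let $\Lambda$ be a Lipschitz constant, in the supremum norm, of $c\mapsto\log\xi_c$ on a cube containing all the vectors $c_p$. Put $\epsilon=\eta/(1+2\Lambda)$, and let $\delta\in(0,1]$.

For each $h\in\mathcal H$, consider the measure $dx/(\delta+\operatorname{dist}(x,\mathcal Z_h))$ on $[0,D_h]$. Its mass is at most $2|\mathcal Z_h|\log(1+D_h/\delta)$. Cut the interval into the least number $n_h$ of subintervals of mass at most $\log(1+\epsilon)$. Denote the endpoints by

$$D_h=\ell_h(0)>\ell_h(1)>\dots>\ell_h(n_h)=0.$$

For a constant $b$ independent of $\delta$,

$$1+\sum_hn_h\le b\log(2/\delta). \tag{17}$$

The distance function is 1-Lipschitz. So the mass between points $x$ and $x'$ is at least $\log\big(1+|x'-x|/(\delta+\operatorname{dist}(x,\mathcal Z_h))\big)$. Adjacent endpoints, taken in either order, therefore satisfy

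$$|x'-x|\le\epsilon\big(\delta+\operatorname{dist}(x,\mathcal Z_h)\big). \tag{18}$$

Let $q_h$ be the number of stored packets with history $h$, and set $p_h=\ell_h(q_h)$. In state $\theta$, the schedule sends a packet whose history $h$ minimizes $I_p(h,\theta)$, where $h=\varnothing$ means a new packet. After a failure, it keeps this packet if $|h\theta|<m$ and $q_{h\theta}<n_{h\theta}$, and discards it otherwise.

The requested packet always exists. Indeed, if $h\in\mathcal H$ and $q_h=0$, then $p_h-p_{h\theta}\ge\beta+1$, so

$$I_p(h,\theta)\ge1>\eta\bar d\ge I_p(\varnothing,\theta).$$

The schedule uses at most $1+\sum_hn_h$ buffers.

*Step 3: the failure probability.* Define

$$\Psi(q)=\sum_{h\in\mathcal H}\sum_{i=1}^{q_h}\ell_h(i).$$

Consider a failed attempt with history $h$ in state $\theta$, which changes $(q,p)$ to $(q',p')$. Only the prices of $h$ and $h\theta$ can move, each to an adjacent endpoint. By (18) and (12),

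$$\|p'-p\|_1\le\epsilon(2\delta+d_h+d_{h\theta}),\qquad \|c_{p'}-c_p\|_\infty\le2\|p'-p\|_1,$$

where the distances are evaluated at $p$. A packet is discarded only when the price of its new history is zero. Thus, in all cases,

$$\Psi(q)-\Psi(q')=p_h-p'_{h\theta}\le p_h-p_{h\theta}+\|p'-p\|_1.$$

Combining these estimates with $(1+2\Lambda)\epsilon=\eta\le1$, we obtain

$$
\begin{aligned}
&\log\lambda(h,\theta)+\Psi(q)-\Psi(q')+\log\frac{\xi_{c_{p'}}(\theta)}{\xi_{c_p}(\theta)}\\
&\qquad\le\log\lambda(h,\theta)+p_h-p_{h\theta}+(1+2\Lambda)\|p'-p\|_1\\
&\qquad\le I_p(h,\theta)+2\delta=c_p(\theta)+2\delta.
\end{aligned}
\tag{19}
$$

Extend the stationary chain to time $-1$. Let $q(t)$ and $p(t)$ be the counts and prices after $t$ failures. They are functions of $\theta_0,\dots,\theta_{t-1}$. Put

$$M_t=e^{-\Psi(q(t))}\,\xi_{c_{p(t)}}(\theta_{t-1})\prod_{i<t}\lambda(h_i,\theta_i).$$

By (19), the eigenvector equation for $\xi_{c_{p(t)}}$, and Lemma 4,

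$$\mathsf E[M_{t+1}\mid\theta_{-1},\dots,\theta_{t-1}]\le e^{g(c_{p(t)})+2\delta}M_t\le e^{g^\star+2\delta}M_t.$$

The factor $e^{-\Psi}\xi$ takes finitely many positive values. By (17), we conclude that

$$\log r_K\le g^\star+2\delta\qquad\text{whenever }K\ge b\log(2/\delta).$$

For $K\ge b\log2$, take $\delta=2e^{-K/b}$. Together with Step 1, this proves (8) and the claim about advance knowledge of the fading. It also proves (9), after enlarging $b_1$ to cover the finitely many smaller values of $K$. ∎

### Proof of Theorem 3

Put $c^\star(\theta)=-\chi(m\theta)/m$. Call a word *pure* if it consists of one letter repeated $m$ times. For a nonempty word $s=\theta_1\cdots\theta_i$, apply Jensen's inequality to the $m$ numbers $m\theta_1,\dots,m\theta_i,0,\dots,0$. This gives $c^\star(s)\le f(s)$, with equality exactly for pure words. Hence $c^\star\in\mathcal C$. The constraints for pure words force $c\le c^\star$ for all $c\in\mathcal C$, so (8) gives the stated formula.

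Suppose that $K\ge|\Theta|$. Dedicate one buffer to each fading state, and attempt each packet $m$ times, always in that state. At any time, all but at most $|\Theta|$ of the packets used so far have pure histories. The two sides of (16), with $c=c^\star$, then differ by a bounded factor. Thus $r_K=r_\infty$.

Now suppose that $K<|\Theta|$. Let $\zeta>0$ be the least value of $f(s)-c^\star(s)$ over nonempty impure words of length at most $m$. There is a fading pattern of positive probability, say of length $n$, whose prefixes realize every vector of letter counts modulo $m$. Indeed, the chain can visit every state and remain in each for as long as needed to set its count. Repeating this for each residue vector produces the pattern.

Fix a schedule and a horizon $j$. We claim that every occurrence of the pattern contains a slot belonging to a packet whose final history is impure. Suppose otherwise. For each $\theta$, keep a running count, from time $0$, of the slots in state $\theta$ that belong to packets with pure final histories. At some time during the occurrence, all these counts are nonzero modulo $m$. Each state then has a packet that has been started and will be attempted again. This requires $|\Theta|$ buffers, a contradiction.

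Let $N_j$ be the number of occurrences before time $j$. A slot lies in at most $n$ occurrences, and a packet uses at most $m$ slots. Hence (16) improves to

$$\prod_{t<j}\lambda(h_t,\theta_t)\ge e^{\zeta N_j/(mn)}\prod_{t<j}e^{c^\star(\theta_t)}.$$

Let $\tilde{\mathsf E}$ denote expectation for the stationary chain with transition probabilities

$$\tilde\Pi(\theta,\theta')=\frac{\Pi(\theta,\theta')\,e^{c^\star(\theta')}\,\xi_{c^\star}(\theta')}{r_\infty\,\xi_{c^\star}(\theta)}.$$

A change of measure and Jensen's inequality give

$$\Gamma_j\ge b\,r_\infty^j\exp\big(\zeta\,\tilde{\mathsf E}[N_j]/(mn)\big).$$

The matrices $\tilde\Pi$ and $\Pi$ have the same support, so $\tilde{\mathsf E}[N_j]$ grows linearly in $j$. Therefore $r_K>r_\infty$. ∎

### Proof of Theorem 4

The function $\psi$ is continuous, has slope $1$ on $(-\infty,0)$, and has slope $-1$ on $(\bar z,\infty)$. It thus attains its maximum $\psi^\star$ at some $p^\star\in[0,\bar z]$. Apply Lemma 5(i) with $p_q=p^\star$, and Lemma 5(ii) with $p_q=\bar z(K+1-q)/K$. By (15),

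$$\psi^\star\le\log r_K\le\psi^\star+\bar z/(2K).$$

Lemma 1 now gives $\log r_\infty=\psi^\star$.

*(a)* Alternating transmissions and retransmissions shows that $r_1\le\sqrt{\mathsf EX\,\mathsf EY}$. When $Z$ is constant, this bound equals $\mathsf E\sqrt{XY}=e^{\psi^\star}$.

*(b)* Suppose first that $\mathsf P(Z>p^\star)>0$. Differentiating (7) shows that the right derivative of $\psi$ at $p^\star$ exceeds $-1$. Hence there are $\alpha\in(0,1)$ and $u_0>0$ such that $\psi(p^\star+u)\ge\psi^\star-\alpha u$ on $[0,u_0]$. Choose $0<\vartheta<(1-\alpha)/(1+\alpha)$, and let $p_q=p^\star+u_0\vartheta^q$. By (15), for $0\le q\le K$,

$$G_q-\psi^\star\ge\tfrac12u_0\vartheta^K\big[(1-\vartheta)-\alpha(1+\vartheta)\big]>0.$$

Lemma 5(i) gives the claim.

In the remaining case, $\mathsf P(Z<p^\star)>0$. Then $p^\star>0$, and the left derivative of $\psi$ at $p^\star$ is less than $1$. The same calculation applies to $p_q=p^\star-u_0\vartheta^{K+1-q}$, with $u_0\le p^\star$.

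*(c)* The assumed expansion implies $p^\star>0$, since $\psi$ has slope $1$ to the left of zero. Fix $\kappa'>0$ and an integer $n\ge1$, and put

$$\alpha=\frac{\pi}{K+1+2n},\qquad u_q=\frac{\tan\alpha}{\kappa'}\cot\big((q+n)\alpha\big),\qquad p_q=p^\star+u_q\quad(0\le q\le K+1).$$

The sequence $u_q$ decreases from $u_0$ to $-u_0$. We have $u_0\le1/(n\kappa')$, and $u_0\to1/(n\kappa')$ as $K\to\infty$. Write $\sigma_q=u_q-u_{q+1}$ and $\bar u_q=(u_q+u_{q+1})/2$. The identity

$$\cot t-\cot(t+\alpha)=\tan\alpha\,\big(1+\cot t\,\cot(t+\alpha)\big)$$

gives

$$\sigma_q\Big(1+\frac{\kappa'\sigma_q}{4}\Big)=\frac{\tan^2\alpha}{\kappa'}+\kappa'\bar u_q^2,\qquad 0<\frac{\kappa'\sigma_q}{4}\le\frac1{2n}. \tag{20}$$

Also, $G_q=\sigma_q/2+\psi(p^\star+\bar u_q)$ by (15).

For the lower bound, take $\kappa'>\kappa$. For all large $n$, we have $1/(n\kappa')\le p^\star$ and

$$\psi^\star-\psi(p^\star+u)\le\frac{\kappa'u^2}{2+1/n}\qquad\text{for }|u|\le\frac1{n\kappa'}.$$

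Then (20) and Lemma 5(i) yield

$$\log r_K-\psi^\star\ge\frac{\tan^2\alpha}{\kappa'(2+1/n)}.$$

Let $K\to\infty$, then $n\to\infty$, and then $\kappa'\downarrow\kappa$. We obtain $\liminf_KK^2\log(r_K/r_\infty)\ge\pi^2/(2\kappa)$.

For the upper bound, take $\kappa'<\kappa$. Fix $n$ so large that $\psi^\star-\psi(p^\star+u)\ge\kappa'u^2/2$ for $|u|\le1/(n\kappa')$. By (20),

$$G_q\le\psi^\star+\frac{\tan^2\alpha}{2\kappa'}.$$

Since the maximizer is unique, there is $\zeta>0$ such that $\psi(p^\star+u)\le\psi^\star-\zeta$ whenever $|u|\ge1/(2n\kappa')$. For large $K$, both ends of the sequence $u_q$ lie in this region.

Extend the decreasing sequence $p_q$ at each end by $n'$ steps of size $2\zeta$. Here $n'$ can be chosen independently of $K$ so that the boundary conditions of Lemma 5(ii) hold. By (15), each added step has $G\le\psi^\star$. Therefore, for all large $K$,

$$\log r_{K+2n'}-\psi^\star\le\frac{\tan^2\alpha}{2\kappa'}.$$

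Letting $K\to\infty$ and then $\kappa'\uparrow\kappa$ proves (10). ∎
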